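# An Analysis of Divergent Belief Propagation with Gaussian Densities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study belief propagation in linear Gaussian models, with the message covariances held at their stationary values. The means produced by the algorithm are known to be correct when they converge, but they can diverge. We show that, in exact arithmetic, they determine the posterior mean in either case. On every factor graph, a fixed linear combination of the first $e^{O(\sqrt s)}\log(1/\epsilon)$ iterates has error at most $\epsilon$ times the norm of the data. Here $s$ bounds the signal-to-noise ratio at each variable, and the weights depend only on $s$ and $\epsilon$.

The exponential cannot be removed. On the turbo decoding graph, with constituent precision matrices between $I$ and $\kappa I$ and with $\epsilon$ below a fixed inverse power of $\kappa$, the worst-case number of iterations over all dimensions is $e^{\pi\sqrt{\kappa/8}}\log(1/\epsilon)$, up to a factor $O(\kappa)$. The lower bound covers every scheme that feeds each constituent decoder scalar combinations of the other's outputs, followed by arbitrary post-processing. This includes damping, momentum, and GMRES. If a decoder may also receive its own outputs, the dependence on $\kappa$ becomes polynomial. We also find the exact threshold in $\kappa$ for the failure of damping, and we disprove the conjecture that the region of convergence is star-shaped.

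**Key words:** analytic continuation, belief propagation, damping, Gaussian densities, iteration complexity, turbo decoding.

## 1 Introduction

Large inference problems are often assembled from parts that are easy to treat separately. Belief propagation solves the parts repeatedly and passes summaries among them. Its guiding rule is that a part receives only *extrinsic* information, meaning information supplied by the other parts. The rule gives exact answers on trees. It is also behind the success of turbo decoding [1, 9], where the graph has many cycles.

Gaussian densities provided some of the first general results for graphs with many cycles. Rusmevichientong and Van Roy [14] and Weiss and Freeman [19] showed that, if the algorithm converges, its mean is the posterior mean. On the turbo decoding graph, the covariances always converge, while the means sometimes diverge [14]. The authors of [14] conjectured that the region of convergence is star-shaped. They also asked whether belief propagation and its variants could accelerate numerical computation.

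Much subsequent work has sought conditions that exclude divergence. These include walk-summability [8], convex pairwise decompositions [11], and spectral conditions [4, 15]. Another line of work modifies the algorithm. Convergence can be forced by an outer loop around a diagonally loaded model [7], and sufficient damping stabilizes Gaussian approximate message passing [13]. It was suggested that damping would similarly rescue belief propagation when its covariances behave well [2, 8]. Watanabe [17] recently gave a pairwise counterexample, which lies outside the linear Gaussian class considered here.

This paper asks what the iterates reveal when no convergence condition is imposed, and how soon they reveal it. Throughout, message covariances are held fixed and arithmetic is exact. Our contributions are as follows.

1. In every linear Gaussian model, on every factor graph, fixed linear combinations of the iterates converge geometrically to the posterior mean. The rate bound depends only on a local signal-to-noise ratio, and not on the dimension or the degrees (Theorem 1).

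2. On the turbo decoding graph, with constituent precision matrices between $I$ and $\kappa I$, accuracy $\epsilon$ is reached after $O(\kappa\, e^{\pi\sqrt{\kappa/8}}\log(1/\epsilon))$ iterations (Theorem 2).

3. For $\kappa\ge4$ and small $\epsilon$, this is optimal in the worst case, up to a factor $O(\kappa)$, among all schemes that respect the extrinsic rule and combine messages with scalar coefficients (Theorem 3). Without the extrinsic rule, $\kappa^{O(1)}\log(1/\epsilon)$ iterations suffice (Proposition 1).

4. Damping can stabilize every such turbo decoding problem if and only if $\kappa\le5+2\sqrt5$ (Proposition 2). The region of convergence is not star-shaped (Proposition 3).

For comparison, the conjugate gradient method needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations on these problems. Square-root dependence also holds for splitting methods with a scalar parameter when they are accelerated by GMRES [20]. The exponential dependence found here is therefore not caused by the conditioning of the inference problem itself.

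Several of our tools are classical. Summation of a divergent matrix iteration by conformal mapping, and the associated polynomial lower bounds, are described in [3, 5]. The exponential cost of analytic continuation along a narrow channel is discussed in [16]. Our resolvent estimates follow the pattern of sector arguments in control theory [10], and our indistinguishable pair of problems follows the resisting-oracle idea [12]. Real eigenvalues of the linearized algorithm were related to the Bethe free energy in [18]. The new ingredients are dimension-free regions in which the generating function of belief propagation has no poles, and problems whose poles fill the boundary of the relevant channel.

Section 2 defines the algorithm, and Section 3 presents the example behind our lower bounds. Section 4 proves convergence of the extrapolated iterates, and Section 5 proves the matching lower bound. Section 6 treats damping and the region of convergence. Longer calculations appear in the appendices.

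## 2 Belief Propagation with Stationary Covariances

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\rho$ for the spectral radius, and $\delta(A)$ for the diagonal part of $A$. A prime denotes transposition and a star on a vector denotes conjugate transposition. The symbols $c_0$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1 Linear Gaussian Models

Let $x$ be a standard Gaussian vector, divided into finitely many blocks $x_v$. Each factor $\alpha$ is adjacent to some of the blocks, collected in $x_\alpha$. It carries an observation $y_\alpha$ equal to $H_\alpha x_\alpha$ plus independent standard Gaussian noise. Models with other nondegenerate Gaussian block priors and noises reduce to this form by whitening. Put

$$K_\alpha=H_\alpha'H_\alpha,\qquad b_\alpha=H_\alpha'y_\alpha,\qquad s_\alpha=\|K_\alpha\|,$$

and discard factors with $s_\alpha=0$. The model has *level* $s$ if $1+\sum_{\alpha\sim v}s_\alpha\le s$ for every $v$. Every model has a finite level. We denote the posterior mean by $\mu$.

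The message from $\alpha$ to $v$ has a precision matrix $d_{\alpha v}$ and an information vector $h_{\alpha v}$. Let $S_v=I+\sum_{\alpha\sim v}d_{\alpha v}$. The precisions evolve independently of the observations. Each updated $d_{\alpha v}$ is a Schur complement of a positive semidefinite matrix whose $v$-block is that of $K_\alpha$. Hence

$$0\preceq d_{\alpha v}\preceq s_\alpha I. \tag{1}$$

Started at zero, the precisions increase to stationary values. At these values, belief propagation updates the information vectors by $h\mapsto\Phi(h)$, where

$$\begin{aligned}
u_\alpha&=\Big(K_\alpha+\bigoplus_{v\sim\alpha}(S_v-d_{\alpha v})\Big)^{-1}\Big(b_\alpha+\Big(\sum_{\beta\ne\alpha}h_{\beta v}\Big)_{v\sim\alpha}\Big),\\
\Phi(h)_{\alpha v}&=S_vu_{\alpha v}-\sum_{\beta\neq\alpha}h_{\beta v}.
\end{aligned}\tag{2}$$

Let $h^{(0)}=0$ and $h^{(k+1)}=\Phi(h^{(k)})$. The mean of the belief at $v$ is $m_v^{(k)}=S_v^{-1}\sum_\alpha h_{\alpha v}^{(k)}$.

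Write $\Phi(h)=\mathbf Th+c$, and define the rational functions

$$g(z)=(I-z\mathbf T)^{-1}c,\qquad G_v(z)=S_v^{-1}\sum_\alpha g_{\alpha v}(z).$$

Since $h^{(k+1)}-h^{(k)}=\mathbf T^kc$, for small $z$ we have

$$G(z)=\sum_{k\ge0}z^k\big(m^{(k+1)}-m^{(k)}\big). \tag{3}$$

Suppose that a complex vector $g$ satisfies $g=\Phi(zg)$. Compute $u$ from (2) with input $zg$, and put $w_{\alpha v}=\sum_{\beta\ne\alpha}g_{\beta v}$ and $f_\alpha=K_\alpha u_\alpha-b_\alpha$. Then (2) gives

$$S_vu_{\alpha v}=g_{\alpha v}+zw_{\alpha v},\qquad g_{\alpha v}=d_{\alpha v}u_{\alpha v}-f_{\alpha v}. \tag{4}$$

The case $z=1$ is the exactness property of [14, 19]. It holds for arbitrary positive semidefinite $d_{\alpha v}$.

**Lemma 1** *At a fixed point of $\Phi$, every $u_{\alpha v}$ equals $\mu_v$. In particular, $G(1)=\mu$ if $I-\mathbf T$ is invertible.*

**Proof:** By the first equation in (4), $u_{\alpha v}=S_v^{-1}\sum_\beta g_{\beta v}$, which does not depend on $\alpha$. Call this value $u_v$. Summing the second equation over $\alpha$ gives $u_v+\sum_\alpha f_{\alpha v}=0$. These are the normal equations for $\mu$. ■

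### 2.2 The Turbo Decoding Graph

The turbo decoding graph has scalar blocks and two factors, each adjacent to every block. Let $N(\mu_i,\Sigma_i)$ be the density of $x$ given $y_i$ alone. Then $K_i=\Sigma_i^{-1}-I$ and $b_i=\Sigma_i^{-1}\mu_i$. We put $b=(b_1,b_2)$. For $\kappa>1$, let $\mathcal P_\kappa$ be the class of such problems, in all dimensions, with

$$I\prec\Sigma_i^{-1}\preceq\kappa I,\qquad i=1,2.$$

Let $C_1^*$ and $C_2^*$ be the limiting diagonal covariance matrices of [14], and define

$$J_i=\Sigma_i^{-1}-\tfrac12I,\qquad D_i=(C_i^*)^{-1}-\tfrac12I,\qquad S=D_1+D_2.$$

We use two results of that paper. By [14, Theorem 1], $(D_1,D_2)$ is the only pair of positive diagonal matrices satisfying

$$\delta\big((J_1+D_2)^{-1}\big)=\delta\big((J_2+D_1)^{-1}\big)=(D_1+D_2)^{-1}. \tag{5}$$

By [14, Lemma 20],

$$\delta(\Sigma_i)^{-1}\preceq D_i+\tfrac12I\preceq\delta(\Sigma_i^{-1}). \tag{6}$$

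Thus the spectra of $J_i$ and $D_i$ lie in $(\frac12,\kappa-\frac12]$.

The update (2) becomes $\Phi(h_1,h_2)=(\Phi_1(h_2),\Phi_2(h_1))$, where the *constituent decoders* are

$$\Phi_1(h)=S(J_1+D_2)^{-1}(h+b_1)-h,\qquad\Phi_2(h)=S(J_2+D_1)^{-1}(h+b_2)-h. \tag{7}$$

Here $\mathbf T$ is the matrix $\mathbf T_{\Sigma_1,\Sigma_2}$ of [14].

## 3 An Example

For the moment, let us ignore (5) and choose the matrices in (7) freely. To mark this, we write $B_i$ in place of $J_i$ and $E_i$ in place of $D_i$. For $0<l<r$, define

$$a=\frac{r+l}{r-l},\qquad\eta=\frac{2\sqrt{lr}}{r-l}. \tag{8}$$

Let $X$ be the $2\times2$ matrix that exchanges coordinates. For $\theta\in(0,\pi)$, put $\nu=(\cos\theta,-\sin\theta)'$ and

$$B_1=lI+(r-l)\nu\nu',\quad B_2=XB_1X,\quad E_1=\operatorname{diag}(r,l),\quad E_2=\operatorname{diag}(l,r).$$

If $b_2=Xb_1$, then for every $v\in\mathbb R^2$,

$$\Phi_1(Xv)=M(\theta)v+\Phi_1(0),\qquad\Phi_2(v)=X\Phi_1(Xv), \tag{9}$$

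where $M(\theta)=(E_1-B_1)(B_1+E_2)^{-1}X$. Hence $\mathbf T$ acts as $M(\theta)$ on pairs $(v,Xv)$. Expanding a $2\times2$ determinant gives

$$\det\big(B_1+E_2-zX(E_1-B_1)\big)=\big((r-l)z\sin\theta-(r+l)\cos\theta\big)^2+4lr\sin^2\theta.$$

The reciprocals of the eigenvalues of $M(\theta)$ are therefore

$$z=a\cot\theta\pm i\eta. \tag{10}$$

As $\theta$ varies, these poles fill two horizontal lines. When $r/l$ is large, only a narrow channel connects $z=0$, where the iterates describe $G$, to $z=1$, where $G$ equals $\mu$.

The next lemma shows that the example occurs inside an actual turbo decoding problem. It is proved in Appendix A.

**Lemma 2** *Let $B_1,B_2$ be symmetric and $E_1,E_2$ diagonal matrices of order $n_0$, with spectra in $[\frac12+\gamma,\kappa-\frac12-\gamma]$ for some $\gamma>0$. Let $L\ge8\kappa^2/\gamma$ be an integer, and let $e=L^{-1/2}(1,\dots,1)'\in\mathbb R^L$. There is a problem in $\mathcal P_\kappa$, of dimension $n_0L$, such that*

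$$D_i=E_i\otimes I,\qquad J_i(v\otimes e)=(B_iv)\otimes e\quad\text{for all }v\in\mathbb R^{n_0}.$$

With data $b_i\otimes e$, the isometry $v\mapsto v\otimes e$ carries the freely chosen decoders to those of this problem. It also carries $(B_1+B_2)^{-1}(b_1+b_2)$ to the posterior mean.

## 4 Convergence Analysis

The iterates converge when the series (3) converges at $z=1$. A distant complex pole can prevent this without obstructing analytic continuation along $[0,1]$. We show that such continuation is always possible.

### 4.1 Arbitrary Factor Graphs

**Theorem 1** *For every $s>1$ and $k\ge1$, there are real weights $\omega_1,\dots,\omega_k$, depending only on $s$ and $k$, with the following property. For every linear Gaussian model of level $s$, every fixed choice of precisions satisfying (1), and every observation vector $y$,*

$$\Big|\mu-\sum_{j=1}^k\omega_jm^{(j)}\Big|\le2\sqrt s\,\exp\!\big(15\sqrt s-ke^{-15\sqrt s}\big)\,|y|.$$

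Each variable can form its part of this sum from its own history of beliefs. The precisions need not be exactly stationary, so they may be frozen after any number of updates.

The proof relies on two lemmas. The first is the standard conformal summation argument.

**Lemma 3** *Suppose that $I-z\mathbf T$ is invertible and $|G(z)|\le\beta$ for all $z$ in a set $\Omega$. Let $\psi$ be an analytic map from the open unit disk into $\Omega$, with real Taylor coefficients, $\psi(0)=0$, and $\psi(t)=1$ for some $t\in(0,1)$. Then there are real weights, depending only on $\psi$, $t$, and $k$, such that*

$$\Big|\mu-\sum_{j=1}^k\omega_jm^{(j)}\Big|\le\frac{\beta t^k}{1-t}.$$

**Proof:** Write $G(\psi(w))=\sum_ja_jw^j$. Cauchy's estimate gives $|a_j|\le\beta$. By (3) and $\psi(0)=0$, the vector $a_j$ is a combination of $m^{(1)},\dots,m^{(j+1)}$ with coefficients determined by $\psi$. Lemma 1 gives $\mu=\sum_ja_jt^j$. Keep the terms with $j<k$. ■

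The second lemma supplies an ellipse, with foci $0$ and $1$, that is free of poles for all models of level $s$. It is proved in Appendix B.

**Lemma 4** *Under the hypotheses of Theorem 1, let $z=\sin^2\vartheta$ with $|\operatorname{Im}\vartheta|\le1/(6\sqrt s)$. Then $I-z\mathbf T$ is invertible and $|G(z)|\le2\sqrt s\,|y|$.*

**Proof of Theorem 1**

On the unit disk, $|\operatorname{Im}\operatorname{artanh}w|<\pi/4$. Hence

$$\psi(w)=\sin^2\Big(\frac{2\operatorname{artanh}w}{3\pi\sqrt s}\Big)$$

takes its values in the set described by Lemma 4. We have $\psi(t)=1$ for $t=\tanh(3\pi^2\sqrt s/4)$, and

$$1-t\ge e^{-3\pi^2\sqrt s/2}\ge e^{-15\sqrt s}.$$

The result follows from Lemma 3 and the inequality $t^k\le e^{-k(1-t)}$. ■

Lemma 4 also gives a summation rule that requires no knowledge of $s$. It shows that $\mathbf T$ has no eigenvalue in $[1,\infty)$. As $\sigma\downarrow0$, the series $\sum_k\lambda^k/\Gamma(1+\sigma k)$ tends to $1/(1-\lambda)$, uniformly on compact subsets of $\mathbb C\setminus[1,\infty)$ [6, Section 4.11]. Applying this to $\mathbf T$, we obtain

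$$\mu=\lim_{\sigma\downarrow0}\sum_{k\ge0}\frac{m^{(k+1)}-m^{(k)}}{\Gamma(1+\sigma k)}$$

in every linear Gaussian model.

### 4.2 The Sharp Exponent for Turbo Decoding

Define

$$\Lambda(\kappa)=e^{\pi\sqrt{\kappa/8}}.$$

**Theorem 2** *Let $\kappa\ge2$ and $0<\epsilon\le1/2$. There are an integer $k\le C\kappa\Lambda(\kappa)\log(1/\epsilon)$ and real weights, depending only on $\kappa$ and $\epsilon$, such that*

$$\Big|\mu-\sum_{j=1}^k\omega_jm^{(j)}\Big|\le\epsilon|b|$$

*for every problem in $\mathcal P_\kappa$.*

The proof uses the following lemma, which shows that the channel of Section 3 is the narrowest possible. It is proved in Appendix C.

**Lemma 5** *Suppose that the spectra of $J_1,J_2,D_1,D_2$ lie in $(l,r)$, where $l>0$, and define $a$ and $\eta$ by (8). Then $I-z\mathbf T$ is invertible on the rectangle*

$$|\operatorname{Re}z|\le a,\qquad|\operatorname{Im}z|\le\eta.$$

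*For a problem in $\mathcal P_\kappa$ with $\kappa\ge2$, the choice $l=(\kappa-1)/(2\kappa)$, $r=\kappa$ gives $|g(z)|\le5\kappa^2|b|$ on this rectangle.*

**Proof of Theorem 2**

Take $l=(\kappa-1)/(2\kappa)$ and $r=\kappa$. Since $S\succeq I$, we have $|G(z)|\le8\kappa^2|b|$ on the rectangle. Put $A=\pi/(4\eta)$ and

$$\psi(w)=A^{-1}\operatorname{artanh}\big(w\tanh(Aa)\big).$$

On the unit disk, $|\operatorname{Im}\psi|\le\eta$. Also $|\psi|\le a$, because $\operatorname{artanh}$ has nonnegative Taylor coefficients. We have $\psi(t)=1$ for $t=\tanh A/\tanh(Aa)$, and

$$1-t\ge\tanh(Aa)-\tanh A\ge A(a-1)e^{-2Aa}.$$

By (8),

$$A(a-1)=\frac\pi4\sqrt{\frac lr},\qquad2Aa=\frac\pi4\Big(\sqrt{\frac rl}+\sqrt{\frac lr}\Big)=\pi\sqrt{\kappa/8}+O(1).$$

Thus $(1-t)^{-1}\le C\sqrt\kappa\,\Lambda(\kappa)$. By Lemma 3, it is enough to take $k$ of order $\sqrt\kappa\,\Lambda(\kappa)\big(\sqrt\kappa+\log(1/\epsilon)\big)$. ■

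## 5 A Matching Lower Bound

One might hope to improve on Theorem 2 by feeding extrapolated messages back to the decoders, or by adapting the weights to the problem. We now define a class of schemes that permits both.

An *extrinsic scheme* runs for $k\ge1$ steps. At each step it evaluates $\Phi_1$ at a linear combination of the earlier outputs of $\Phi_2$, and evaluates $\Phi_2$ at a linear combination of the earlier outputs of $\Phi_1$. The first inputs are thus zero. The scalar coefficients and the final estimate of $\mu$ may be arbitrary functions of $\kappa$, $D_1$, $D_2$, and all outputs seen so far.

This class contains the parallel and serial turbo decoders, damping with any sequence of scalar step sizes, and momentum. It also contains Anderson acceleration and GMRES applied to $(I-\mathbf T)h=c$, since $\mathbf Th=\Phi(h)-\Phi(0)$.

**Theorem 3** *Let $\kappa\ge4$ and $k\ge1$. There are two problems in $\mathcal P_\kappa$, each of dimension $14k\lceil8\kappa^3\rceil$ and with $|b|\le1$, that have the following properties.*

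(a) *They have the same matrices $D_1,D_2$, and every extrinsic scheme sees the same outputs on both during its first $k$ steps.*

(b) *Their posterior means are at distance at least $(400\kappa^3)^{-1}\exp(-Ck/\Lambda(\kappa))$.*

Let $N(\kappa,\epsilon)$ be the least number of steps in which an extrinsic scheme attains error at most $\epsilon|b|$ throughout $\mathcal P_\kappa$. Such a scheme returns the same estimate on the two problems of Theorem 3, so the distance in (b) is at most $2\epsilon$. Together with Theorem 2, this gives our main conclusion.

**Corollary 1** *If $\kappa\ge4$ and $0<\epsilon\le(800\kappa^3)^{-2}$, then*

$$c_0\,e^{\pi\sqrt{\kappa/8}}\log\frac1\epsilon\;\le\;N(\kappa,\epsilon)\;\le\;C\kappa\,e^{\pi\sqrt{\kappa/8}}\log\frac1\epsilon.$$

To express the result in terms of the dimension $n$, take $k=\lceil\Lambda(\kappa)\rceil$ in Theorem 3. Then $\kappa=\Theta(\log^2n)$. On one of the two problems, an extrinsic scheme still has error $\Omega(\log^{-6}n)$ after $\Theta(n/\log^6n)$ steps. The conjugate gradient method reaches that accuracy in $O(\log n\log\log n)$ steps.

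The proof combines many copies of the example in Section 3. The next lemma selects their eigenvalues and amplitudes.

**Lemma 6** *Let $\eta>0$, $k\ge1$, and $\tau=\tanh(\pi/(4\eta))$. There are points $\lambda_1,\dots,\lambda_{7k}$ with $\operatorname{Im}(1/\lambda_j)=\eta$, and a probability vector $(w_j)$, such that*

$$\sum_jw_j|p(\lambda_j)|^2\ge\tau^{2k}/4$$

*for every real polynomial $p$ of degree at most $k$ with $p(1)=1$.*

**Proof:** The points $\lambda$ with $\operatorname{Im}(1/\lambda)=\eta$, together with $0$, form a circle $\mathcal O$. The function

$$p(1/z)\tanh^k\big(\pi z/(4\eta)\big)$$

is bounded and analytic on the strip $|\operatorname{Im}z|\le\eta$, since its singularity at $0$ is removable. The hyperbolic tangent has modulus one on the boundary of the strip. As $p$ is real, the maximum principle at $z=1$ gives $\max_{\mathcal O}|p|\ge\tau^k$.

Choose $7k$ equally spaced points on $\mathcal O$, avoiding $0$. By Bernstein's inequality, the angular derivative of $p$ on $\mathcal O$ has modulus at most $k\max_{\mathcal O}|p|$. Therefore

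$$\max_j|p(\lambda_j)|\ge(1-\pi/7)\max_{\mathcal O}|p|\ge\tau^k/2.$$

The sum $\sum_jw_j|p(\lambda_j)|^2$ is convex in $p$ and linear in $w$, and $w$ ranges over a compact simplex. The minimax theorem gives one $w$ that works for every $p$. ■

**Proof of Theorem 3**

Let $l=\frac12+\frac1\kappa$ and $r=\kappa-1$, and apply Lemma 6 with $\eta$ as in (8). The quantity

$$\frac\pi{2\eta}=\frac\pi4\Big(\sqrt{\frac rl}-\sqrt{\frac lr}\Big)=\pi\sqrt{\kappa/8}+O(1)$$

is bounded away from zero for $\kappa\ge4$. Hence $\log(1/\tau)\le2/(e^{\pi/(2\eta)}-1)\le C/\Lambda(\kappa)$.

*The first problem.* By (10), each $\lambda_j$ is an eigenvalue of some $M(\theta_j)$. Form the direct sum of these $7k$ examples, keeping the names $B_i,E_i,X,M$. Let $W=(B_1+E_2)^{-1}$. We have $\|I-M\|\le2\kappa$, and the singular values of $W$ are at least $1/(2\kappa)$.

A unit left eigenvector of $M(\theta_j)$ for $\lambda_j$ has a coordinate of modulus at least $1/\sqrt2$. Let $c_1$ be the unit vector whose $j$th block is $\sqrt{w_j}$ times the corresponding coordinate vector. For every polynomial $p$ as in Lemma 6,

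$$|p(M)c_1|^2\ge\tfrac12\sum_jw_j|p(\lambda_j)|^2\ge\tau^{2k}/8. \tag{11}$$

Put $u_0=c_1/(l+r)$, $b_1=W^{-1}u_0$, and $b_2=Xb_1$. Then $\Phi_1(0)=c_1$ and $|b|\le2\sqrt2$.

Let $\mathcal K_j=\operatorname{span}\{c_1,Mc_1,\dots,M^{j-1}c_1\}$. By (9) and induction, the outputs at step $j$ of any extrinsic scheme lie in $\mathcal K_j$ for the first decoder and in $X\mathcal K_j$ for the second. In particular, the first $k$ inputs to $\Phi_1$ lie in $X\mathcal K_k$.

The eigenvalues of $M$ are not real, so we may define $\bar v=(I-M)^{-1}c_1$. The pair $(\bar v,X\bar v)$ is a fixed point of $\Phi$. Lemma 1 gives $\mu=u_0+WX\bar v$.

For $v\in\mathcal K_k$, the vector $(I-M)(\bar v-v)$ has the form $p(M)c_1$ with $p$ as in Lemma 6. By (11),

$$\Delta:=\operatorname{dist}(WX\bar v,\,WX\mathcal K_k)\ge\frac{\tau^k}{4\sqrt8\,\kappa^2}.$$

Let $\xi$ be the unit vector along the component of $WX\bar v$ orthogonal to $WX\mathcal K_k$. Then $\xi'(\mu-u_0)=\Delta$.

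*The second problem.* Leave $B_2,b_2,E_1,E_2$ unchanged, and put

$$\tilde B_1=B_1+\tfrac14\xi\xi',\qquad\tilde b_1=b_1+\tfrac14\xi\xi'u_0.$$

For $v\in\mathcal K_k$, the vector $u=u_0+WXv$ satisfies $\xi'u=\xi'u_0$. It therefore solves both

$$(B_1+E_2)u=Xv+b_1\qquad\text{and}\qquad(\tilde B_1+E_2)u=Xv+\tilde b_1.$$

Thus the two versions of $\Phi_1$ agree on $X\mathcal K_k$. By induction, every extrinsic scheme has the same history on both problems for $k$ steps.

The second solution $\tilde\mu$ satisfies

$$(\tilde B_1+B_2)(\tilde\mu-\mu)=\tfrac14\xi\xi'(u_0-\mu)=-\tfrac14\Delta\xi.$$

Since $\|\tilde B_1+B_2\|\le2\kappa$, it follows that

$$|\tilde\mu-\mu|\ge\frac{\Delta}{8\kappa}\ge\frac{\tau^k}{91\kappa^3}.$$

Both data vectors have norm less than $4$, and we divide them by $4$. Finally, apply Lemma 2 to each problem with $\gamma=1/\kappa$ and $L=\lceil8\kappa^3\rceil$. The resulting members of $\mathcal P_\kappa$ have the same matrices $D_i=E_i\otimes I$ and satisfy (a) and (b). ■

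The following proposition shows that the extrinsic rule is responsible for the exponential cost. It uses the same two decoders, and still only scalar coefficients.

**Proposition 1** *Let $\kappa\ge2$ and $0<\epsilon\le1/2$. If each decoder may receive linear combinations of the earlier outputs of both decoders, then $\kappa^{O(1)}\log(1/\epsilon)$ steps suffice for error $\epsilon|b|$ throughout $\mathcal P_\kappa$.*

**Proof:** Let $R_ih=\Phi_i(h)-\Phi_i(0)$. By (7), $R_i$ is self-adjoint for the inner product defined by $S^{-1}$. The adjoint of $\mathbf T(h_1,h_2)=(R_1h_2,R_2h_1)$ is therefore

$$\mathbf T^\dagger(h_1,h_2)=(R_2h_2,R_1h_1).$$

With the enlarged set of inputs, two steps implement the Landweber iteration

$$h\leftarrow h+\omega(I-\mathbf T^\dagger)(\Phi(h)-h).$$

Every vector $c$ equals $\Phi(0)$ for some $b$ with $|b|\le2\kappa|c|$. Lemma 5 thus gives $\|(I-\mathbf T)^{-1}\|\le10\kappa^3$. Also $\|\mathbf T\|\le2\kappa$ and $I\preceq S\preceq2\kappa I$. So the singular values of $I-\mathbf T$ in this inner product lie in $[\kappa^{-C},\kappa^C]$.

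For $\omega=\kappa^{-2C}$, the iteration contracts toward the fixed point $g(1)$ by a factor at most $1-\kappa^{-4C}$. Since $|g(1)|\le5\kappa^2|b|$, the result follows from Lemma 1. ■

## 6 Damping and the Region of Convergence

Damping replaces $\Phi(h)$ by $(1-\omega)h+\omega\Phi(h)$, where $0<\omega\le1$. We say that it *stabilizes* a problem if $\rho((1-\omega)I+\omega\mathbf T)<1$ for some such $\omega$.

**Proposition 2** *If $\kappa\le5+2\sqrt5$, damping stabilizes every problem in $\mathcal P_\kappa$. If $\kappa>5+2\sqrt5$, some problem in $\mathcal P_\kappa$ has $\rho((1-\omega)I+\omega\mathbf T)>1$ for every $\omega>0$.*

**Proof:** When $r/l=2\kappa-1$, we have $\eta=\sqrt{2\kappa-1}/(\kappa-1)$. This is at least $1/2$ exactly when $\kappa\le5+2\sqrt5$.

In that case, apply Lemma 5 with $l$ slightly greater than $1/2$ and $r=(2\kappa-1)l$. The rectangle contains the disk $|z-\frac12|\le\frac12$, which contains the reciprocal of every $\lambda$ with $\operatorname{Re}\lambda\ge1$. All eigenvalues of $\mathbf T$ therefore have real part less than one, and a small $\omega$ stabilizes the problem.

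For larger $\kappa$, choose $\frac12<l<r<\kappa-\frac12$ with $\eta<1/2$, and choose $\theta$ with $a\cot\theta=1/2$. By (10) and Lemma 2, some problem in $\mathcal P_\kappa$ has an eigenvalue with real part $2/(1+4\eta^2)>1$. The corresponding damped eigenvalue has real part greater than one for every $\omega>0$. ■

Following [14, Section 5.2.1], let $\mathcal C$ be the set of pairs $(\Sigma_1,\Sigma_2)$ with $0\prec\Sigma_i\prec I$ and $\rho(\mathbf T)<1$. It was conjectured there that $\mathcal C$ is star-shaped about the origin. The next proposition, proved in Appendix D, shows that it is not.

**Proposition 3** *There is a pair $(\Sigma_1,\Sigma_2)\in\mathcal C$ such that $\rho(\mathbf T)>1$ for the pair $(\Sigma_1/2,\Sigma_2/2)$.*

## 7 Closing Remarks

In linear Gaussian models with stationary message covariances, the correctness of the means does not depend on their convergence. The iterates are always summable to the posterior mean. In the worst case, however, they disclose it only after a number of steps exponential in the square root of the signal-to-noise ratio. No extrinsic scheme avoids this delay.

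These statements have limits. Our upper bounds assume exact arithmetic, and we make no claim that the summation is numerically stable. The lower bound does not cover coefficients that vary from one coordinate to another, or covariances that change during the run. Its constituents are also not hidden Markov models. It would be interesting to know whether coordinate-dependent damping can give a polynomial bound for all problems, and whether coupled hidden Markov models can be exponentially slow.

## A Proof of Lemma 2

Let $\Pi=ee'$. We look for $J_i$ of the form

$$J_i=B_i\otimes\Pi+F_i\otimes(I-\Pi),$$

with $F_i$ diagonal. For $D_i=E_i\otimes I$,

$$(J_1+D_2)^{-1}=(B_1+E_2)^{-1}\otimes\Pi+(F_1+E_2)^{-1}\otimes(I-\Pi).$$

Fix an index, and let $e_1,e_2,\phi,\beta$ be the corresponding diagonal entries of $E_1,E_2,F_1,(B_1+E_2)^{-1}$. The condition on $J_1$ in (5) is

$$\frac\beta L+\frac{1-1/L}{\phi+e_2}=\frac1{e_1+e_2}.$$

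For $|\phi-e_1|\le\gamma/2$, both $\beta$ and $1/(\phi+e_2)$ lie in $(0,1)$. The left side therefore differs from $1/(\phi+e_2)$ by less than $1/L$.

At the two endpoints $\phi=e_1\pm\gamma/2$, the number $1/(\phi+e_2)$ differs from the right side in opposite directions, by at least $\gamma/(8\kappa^2)\ge1/L$. So there is a solution with $|\phi-e_1|\le\gamma/2$. Choose $F_2$ in the same way.

The spectra of the resulting $J_i$ lie in $(\frac12,\kappa-\frac12)$, so $\Sigma_i=(J_i+\frac12I)^{-1}$ defines a problem in $\mathcal P_\kappa$. By uniqueness in (5), its stationary matrices are the prescribed $D_i$. ■

## B Proof of Lemma 4

Let $g=\Phi(zg)$, and define $u,w,f$ as in (4). We first prove an inequality at a single variable $v$, dropping that index. Multiply $g_\alpha,w_\alpha,f_\alpha$ by $S^{-1/2}$ and $u_\alpha$ by $S^{1/2}$, keeping their names. Put $P_\alpha=S^{-1/2}d_\alpha S^{-1/2}$ and $Y=\sum_\alpha g_\alpha$. By (1) and (4),

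$$u_\alpha=g_\alpha+zw_\alpha,\qquad g_\alpha=P_\alpha u_\alpha-f_\alpha,\qquad w_\alpha=Y-g_\alpha,$$

$$\sum_\alpha P_\alpha=I-S^{-1}\preceq(1-1/s)I.$$

Define

$$U=\sum_\alpha u_\alpha^*P_\alpha u_\alpha,\qquad W=\sum_\alpha w_\alpha^*P_\alpha w_\alpha,\qquad F=\sum_\alpha\frac{|f_\alpha|^2}{s_\alpha},\qquad Z=U+sF.$$

The Cauchy–Schwarz inequality gives $|\sum P_\alpha u_\alpha|^2\le U$ and $|\sum f_\alpha|^2\le sF$. Also $\sum|P_\alpha u_\alpha|^2\le U$ and $\sum|f_\alpha|^2\le sF$. Consequently

$$|Y|^2\le2Z,\qquad\sum_\alpha|g_\alpha|^2\le2Z,\qquad W\le2|Y|^2+2\sum_\alpha|g_\alpha|^2\le8Z. \tag{12}$$

Write $\vartheta=\varphi+i\sigma$ and $z=q+\zeta$, where $q=\sin^2\varphi\in[0,1]$. Then

$$|\operatorname{Re}\zeta|\le\sinh^2\sigma,\qquad(\operatorname{Im}\zeta)^2=q(1-q)\sinh^22\sigma.$$

Since $|\sigma|\le1/(6\sqrt s)$, we have $\sinh^22\sigma\le1/(8s)$ and $\sinh^2\sigma\le1/(32s)$. Hence

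$$|\operatorname{Re}\zeta|\le\frac1{32s},\qquad8s|\zeta|^2\le q(1-q)+\frac1{128s}. \tag{13}$$

Let $u_\alpha^0=(1-q)g_\alpha+qY$, so that $u_\alpha=u_\alpha^0+\zeta w_\alpha$. Put

$$U_0=\sum_\alpha(u_\alpha^0)^*P_\alpha u_\alpha^0,\qquad V=\sum_\alpha(u_\alpha^0)^*g_\alpha=(1-q)\sum_\alpha|g_\alpha|^2+q|Y|^2.$$

Expanding $U_0$ gives

$$U_0+q(1-q)W=(1-q)\sum_\alpha g_\alpha^*P_\alpha g_\alpha+q\sum_\alpha Y^*P_\alpha Y\le(1-1/s)V.$$

Thus $V\ge(1+1/s)U_0+q(1-q)W$. By the triangle inequality,

$$U_0\ge\big(\sqrt U-|\zeta|\sqrt W\big)^2\ge\Big(1-\frac1{4s}\Big)U-4s|\zeta|^2W.$$

Combining these bounds with (12) and (13),

$$V\ge\Big(1+\frac1{2s}\Big)U+\big(q(1-q)-8s|\zeta|^2\big)W\ge\Big(1+\frac1{2s}\Big)U-\frac Z{16s}.$$

The number $\sum w_\alpha^*g_\alpha=|Y|^2-\sum|g_\alpha|^2$ is real and has modulus at most $2Z$. Therefore

$$-\operatorname{Re}\sum_\alpha u_\alpha^*f_\alpha=\operatorname{Re}\sum_\alpha u_\alpha^*g_\alpha-U\ge V-\frac Z{16s}-U\ge\frac U{2s}-\frac Z{8s}.$$

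Adding $F/2$ gives the local inequality

$$\frac Z{4s}\le\frac F2-\operatorname{Re}\sum_\alpha u_\alpha^*f_\alpha. \tag{14}$$

Now sum (14) over $v$ and undo the normalization. The products $u_\alpha^*f_\alpha$ do not change, and $F$ can only increase, since $S_v\succeq I$. Let $e_\alpha=H_\alpha u_\alpha-y_\alpha$. Then $f_\alpha=H_\alpha'e_\alpha$ and $|f_\alpha|^2\le s_\alpha|e_\alpha|^2$. It follows that

$$\frac1{4s}\sum_vZ_v\le\sum_\alpha\Big(\frac12|e_\alpha|^2-\operatorname{Re}(e_\alpha+y_\alpha)^*e_\alpha\Big)\le\frac12|y|^2.$$

If $y=0$, every $Z_v$ vanishes, and (12) gives $g=0$. Since $\mathbf T$ does not depend on $y$, the matrix $I-z\mathbf T$ is invertible. For general $y$, we have $G_v=S_v^{-1/2}Y_v$, and so $|G|^2\le2\sum_vZ_v\le4s|y|^2$. ■

## C Proof of Lemma 5

Let $g=\Phi(zg)$. Define $u_i=(J_i+D_{3-i})^{-1}(zg_{3-i}+b_i)$ and, in this appendix, $f_i=J_iu_i-b_i$. By (7),

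$$Su_1=g_1+zg_2,\qquad Sf_1=zD_1g_2-D_2g_1,\qquad g_1=D_1u_1-f_1,$$

and the same equations hold with the indices exchanged. We claim that, on the rectangle,

$$\sum_{i=1}^2\operatorname{Re}(f_i-lu_i)^*(f_i-ru_i)\ge0. \tag{15}$$

It is enough to treat one coordinate. Let $d_1,d_2$ be the entries of $D_1,D_2$ there. After multiplication by $(d_1+d_2)^2$, its contribution to (15) is

$$A(d_2)|g_1|^2+A(d_1)|g_2|^2+2\operatorname{Re}(B\bar g_1g_2),$$

where

$$A(d)=(d+l)(d+r)-|z|^2(d-l)(r-d),$$

$$B=2(lr-d_1d_2)\operatorname{Re}z-i(l+r)(d_1-d_2)\operatorname{Im}z.$$

By homogeneity we may assume $lr=1$ when checking that this form is nonnegative. Put $\chi=(l+r)/2$ and $\chi_j=(d_j+1/d_j)/2\in[1,\chi]$. Then $a^2=\chi^2/(\chi^2-1)$ and $\eta^2=1/(\chi^2-1)$. On the rectangle,

$$A(d_j)\ge\frac{4d_j\chi(\chi\chi_j-1)}{\chi^2-1}>0,\qquad|B|^2\le\frac{16d_1d_2\chi^2(\chi_1\chi_2-1)}{\chi^2-1}.$$

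The identity

$$(\chi\chi_1-1)(\chi\chi_2-1)-(\chi^2-1)(\chi_1\chi_2-1)=(\chi-\chi_1)(\chi-\chi_2)$$

now shows that $A(d_1)A(d_2)\ge|B|^2$. This proves (15).

Let $J=J_1\oplus J_2$ and $u=(u_1,u_2)$. Substituting $f=Ju-b$ in (15), and using $\|2J-(l+r)I\|\le r-l$, we obtain

$$u^*(J-lI)(rI-J)u\le|b|^2+(r-l)|u||b|. \tag{16}$$

The matrix on the left is positive definite. If $b=0$, it follows that $u=0$, then $f=0$, and then $g=0$. Hence $I-z\mathbf T$ is invertible.

For $l=(\kappa-1)/(2\kappa)$ and $r=\kappa$, the concave function $(j-l)(r-j)$ is at least $1/4$ at both ends of $[\frac12,\kappa-\frac12]$. Thus (16) gives $|u|^2/4\le|b|^2+\kappa|u||b|$, which implies $|u|\le5\kappa|b|$. Finally, $g_i=(D_i-J_i)u_i+b_i$ and $\|D_i-J_i\|\le\kappa-1$, so $|g|\le5\kappa^2|b|$. ■

## D Proof of Proposition 3

Let

$$E_1=\operatorname{diag}(900,1),\quad E_2=\operatorname{diag}(100,1),\quad\xi=(\sqrt{800},0)',\quad\zeta=(100,8)'.$$

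Put $B_1=E_1-\xi\xi'$ and $B_2=E_2+\zeta\zeta'$. All four matrices dominate $I$. With $\Pi$ as in Appendix A, define covariance matrices of order $2L$ by

$$\Sigma_i^{-1}=B_i\otimes\Pi+E_i\otimes(I-\Pi)+\tfrac12I.$$

Fix $t\in\{1,\frac12\}$, put $\sigma=1-t$, and consider the pair $(t\Sigma_1,t\Sigma_2)$. It is invariant under permutations within each of the two groups of $L$ coordinates. By uniqueness in (5), its matrices $D_i$ are constant on each group. As $L\to\infty$, the two bounds in (6) have the same limit, so the two values of $D_i$ tend to the entries of $(E_i+\sigma I/2)/t$.

The matrix $\mathbf T$ splits into one $4\times4$ block on the range of $\Pi$ and $L-1$ identical blocks on its complement. The latter tend to zero. The former has off-diagonal blocks tending to

$$\xi\xi'(Q-\xi\xi')^{-1}\qquad\text{and}\qquad-\zeta\zeta'(Q+\zeta\zeta')^{-1},$$

where $Q=E_1+E_2+\sigma I$. Their product has rank one. By the Sherman–Morrison formula,

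$$\lim_{L\to\infty}\rho(\mathbf T)^2=\frac{(\xi'Q^{-1}\zeta)^2}{(1-\xi'Q^{-1}\xi)(1+\zeta'Q^{-1}\zeta)}=\frac{800}{200+\sigma}\cdot\frac{10^4}{10^4+(1000+\sigma)\big(1+\frac{64}{2+\sigma}\big)}.$$

The limit equals $40/43$ for $t=1$ and exceeds $1.08$ for $t=1/2$. Every sufficiently large $L$ gives the required pair. ■

## References

[1] C. Berrou, A. Glavieux, and P. Thitimajshima, "Near Shannon limit error-correcting coding and decoding: Turbo-codes," *Proc. Int. Conf. Commun.*, 1993.

[2] B. Cseke and T. Heskes, "Properties of Bethe free energies and message passing in Gaussian models," *J. Artificial Intelligence Research*, vol. 41, 2011.

[3] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Review*, vol. 40, 1998.

[4] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," *J. Machine Learning Research*, vol. 18, 2018.

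[5] M. Eiermann, W. Niethammer, and R. S. Varga, "A study of semiiterative methods for nonsymmetric systems of linear equations," *Numerische Mathematik*, vol. 47, 1985.

[6] G. H. Hardy, *Divergent Series*. Oxford: Clarendon Press, 1949.

[7] J. K. Johnson, D. Bickson, and D. Dolev, "Fixing convergence of Gaussian belief propagation," *Proc. IEEE Int. Symp. on Information Theory*, 2009.

[8] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Machine Learning Research*, vol. 7, 2006.

[9] R. J. McEliece, D. J. C. MacKay, and J.-F. Cheng, "Turbo decoding as an instance of Pearl's 'belief propagation' algorithm," *IEEE J. Selected Areas in Commun.*, vol. 16, 1998.

[10] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. on Automatic Control*, vol. 42, 1997.

[11] C. C. Moallemi and B. Van Roy, "Convergence of min-sum message passing for quadratic optimization," *IEEE Trans. on Information Theory*, vol. 55, 2009.

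[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar, "On the convergence of approximate message passing with arbitrary matrices," *IEEE Trans. on Information Theory*, vol. 65, 2019.

[14] P. Rusmevichientong and B. Van Roy, "An analysis of belief propagation on the turbo decoding graph with Gaussian densities," *IEEE Trans. on Information Theory*, vol. 47, 2001. Numbering follows the manuscript of October 20, 2000.

[15] Q. Su and Y.-C. Wu, "On convergence conditions of Gaussian belief propagation," *IEEE Trans. on Signal Processing*, vol. 63, 2015.

[16] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT Numerical Mathematics*, vol. 60, 2020.

[17] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

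[18] Y. Watanabe and K. Fukumizu, "Loopy belief propagation, Bethe free energy and graph zeta function," arXiv:1103.0605, 2011.

[19] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Computation*, vol. 13, 2001.

[20] R. Y. Zhang and J. K. White, "GMRES-accelerated ADMM for quadratic objectives," *SIAM J. on Optimization*, vol. 28, 2018.
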